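# Stationary Kernels on Matchings via a Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eremeev, Said and Borovitskiy (2026) show that the stationary kernels on matchings are the non-negative combinations of certain averaged characters of the symmetric group. Their proof quotes the Bochner–Godement theorem and the classification of the spherical representations of $(S_{2n},H_n)$. We give a short proof that uses neither. It rests on a dimension count and one observation: a Specht polynomial with even rows becomes a square when its variables are identified in pairs. The same construction gives direct proofs of their expansion of the heat and Matérn kernels and of the theorem on zonal polynomials behind their algorithm. It also shows that these kernels can be tabulated, without truncation, in $O(n^3p(n))$ operations, where $p(n)$ is the number of partitions of $n$.

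## 1 Introduction

A matching divides $2n$ items into $n$ pairs. The names of the items usually carry no information, so a similarity measure on matchings should not change when the items are renamed. Kernels with this property are called *stationary*. The main theorem of Eremeev et al. (2026) describes all of them, and that description underlies their treatment of heat and Matérn kernels.

The difficult part of the theorem is to identify which characters of $S_{2n}$ appear. The answer, those indexed by partitions with even parts, goes back to Thrall (1942), and Eremeev et al. quote it. The arguments we know first decompose the space of functions on matchings into irreducible representations, and then pass to kernels through Gelfand pairs or association schemes.

In Section 2 we prove the theorem without this decomposition. We write down $p(n)$ mutually orthogonal projections in a space of dimension at most $p(n)$. They form a basis as soon as none of them is zero, and a sum of squares shows that none is. That section contains the entire proof.

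The later sections draw consequences. Section 3 recovers the expansion of the heat and Matérn kernels. Section 4 recovers the theorem on zonal polynomials and the sub-exponential cost of kernel evaluation, with a better bound. Section 5 compares the argument with earlier ones and records which ideas are borrowed.

### 1.1 Background

A *kernel* on a finite set is a real symmetric positive semi-definite matrix indexed by that set.

Let $G=S_{2n}$. For a partition $\gamma\vdash 2n$, let $\chi^\gamma$ be the corresponding irreducible character and $d_\gamma$ its degree. These characters are real, and $\chi^\gamma(g^{-1})=\chi^\gamma(g)$. We use two textbook facts about them, neither of which involves matchings.

**(F1) Construction of the representations** (Specht, 1935). Write $1,\dots,2n$ into the Young diagram of $\gamma$ row by row, and form the *Specht polynomial*
$$F_\gamma(t_1,\dots,t_{2n})=\prod_{\substack{a<b\\ \text{in the same column}}}(t_a-t_b).$$
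Let $G$ act on polynomials by $(gF)(t)=F(t_{g(1)},\dots,t_{g(2n)})$. The polynomials $gF_\gamma$ span the irreducible representation with character $\chi^\gamma$.

**(F2) The projection formula** (Serre, 1977, Section 2.6). The elements
$$e_\gamma=\frac{d_\gamma}{|G|}\sum_{g\in G}\chi^\gamma(g)\,g$$
satisfy $e_\gamma^2=e_\gamma$ and $e_\gamma e_{\gamma'}=0$ for $\gamma\neq\gamma'$. Moreover, $e_\gamma$ acts as the identity on the representation with character $\chi^\gamma$. In particular, $e_\gamma F_\gamma=F_\gamma$.

## 2 Stationary Kernels

We bound the dimension of the space of invariant matrices in Section 2.1, construct a nonzero vector for each partition of $n$ in Section 2.2, and combine the two in Section 2.3.

### 2.1 Invariant Matrices

Let $X$ be the set of matchings of $\{1,\dots,2n\}$. The group $G$ acts transitively on $X$ by relabeling. Let $H=H_n$ be the stabilizer of $x_0=\{\{1,2\},\dots,\{2n-1,2n\}\}$. We identify the coset $\sigma H$ with the matching $\sigma x_0$, so $|G|=|H||X|$. The group acts on $\mathbb R^X$ by permutation matrices: $(gu)(x)=u(g^{-1}x)$.

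A matrix $K$ is *invariant* if $K(gx,gy)=K(x,y)$ for all $g,x,y$. A stationary kernel is an invariant kernel.

The union of two matchings $x,y$ consists of alternating cycles, where a common pair counts as a cycle of length two. Halving the cycle lengths gives a partition $d(x,y)\vdash n$, the *generalized distance*.

**Lemma 1.** *The entries $K(x,y)$ of an invariant matrix depend only on $d(x,y)$. Hence the invariant matrices form a space of dimension at most $p(n)$.*

*Proof.* Suppose $d(x,y)=d(x',y')$. Pair each cycle of $x\cup y$ with a cycle of $x'\cup y'$ of the same length. Traverse the two in step, starting along an edge of $x$ and an edge of $x'$. This defines a permutation $g$ with $gx=x'$ and $gy=y'$. ∎

### 2.2 A Sum of Squares

For $\rho\vdash n$, write $2\rho=(2\rho_1,2\rho_2,\dots)$, and let $E_\rho$ be the matrix by which $e_{2\rho}$ acts on $\mathbb R^X$.

Say that a coloring $t=(t_1,\dots,t_{2n})$ *fits* a matching $x$ if $t_a=t_b$ for every $\{a,b\}\in x$. For a polynomial $F$, define $TF\in\mathbb R^X$ by
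$$(TF)(x)=\sum_{\substack{t\in\{1,\dots,n\}^{2n}\\ t\text{ fits }x}}F(t).$$

**Lemma 2.** *The vector $u_\rho=TF_{2\rho}$ is nonzero, and $E_\rho u_\rho=u_\rho$.*

*Proof.* A coloring $t$ fits $x$ exactly when $t\circ g$ fits $g^{-1}x$. So $T$ commutes with $G$, and $E_\rho u_\rho=Te_{2\rho}F_{2\rho}=u_\rho$.

The rows of $2\rho$ have even length, so $x_0$ pairs each cell of column $2j-1$ with its right neighbor in column $2j$. If $t$ fits $x_0$, these two columns carry the same list of values, and therefore $F_{2\rho}(t)$ is a square. This square is nonzero when the $n$ pairs have distinct colors. Hence $u_\rho(x_0)>0$. ∎

For example, $\rho=(2,1)$ gives the rows $1\,2\,3\,4$ and $5\,6$. The Specht polynomial is $(t_1-t_5)(t_2-t_6)$, which equals $(t_1-t_5)^2$ whenever $t$ fits $x_0$.

### 2.3 The Characterization

For $\rho\vdash n$, define
$$\phi_\rho(\sigma)=\frac1{|H|^2}\sum_{h_1,h_2\in H}\chi^{2\rho}(h_1\sigma h_2)=\frac1{|H|}\sum_{h\in H}\chi^{2\rho}(\sigma h).$$
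The two expressions agree because characters are class functions.

**Theorem 3** (Eremeev et al., 2026, Section 2.3). *A function $k:X\times X\to\mathbb R$ is a stationary kernel if and only if*
$$k(\sigma H,\pi H)=\sum_{\rho\vdash n}a_\rho\,\phi_\rho(\pi^{-1}\sigma)\qquad\text{with all }a_\rho\ge0 .$$
*The coefficients $a_\rho$ are unique.*

*Proof.* The permutations taking $\pi x_0$ to $\sigma x_0$ are the $\sigma h\pi^{-1}$ with $h\in H$. Therefore
$$E_\rho(\sigma H,\pi H)=\frac{d_{2\rho}}{|G|}\sum_{h\in H}\chi^{2\rho}(\sigma h\pi^{-1})=\frac{d_{2\rho}}{|X|}\,\phi_\rho(\pi^{-1}\sigma).\tag{1}$$
In particular, $E_\rho$ is invariant. It is symmetric because $\chi^{2\rho}(g^{-1})=\chi^{2\rho}(g)$.

By (F2) and Lemma 2, the $E_\rho$ are $p(n)$ nonzero, mutually orthogonal projections, so they are linearly independent. By Lemma 1 they are a basis of the invariant matrices.

Now write an invariant matrix as $k=\sum_\rho b_\rho E_\rho$. If $k$ is positive semi-definite, then $b_\rho\ge0$, since $ku_\rho=b_\rho u_\rho$. Conversely, a non-negative combination of orthogonal projections is positive semi-definite. By (1), this is the claim, with $a_\rho=b_\rho d_{2\rho}/|X|$. ∎

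Eremeev et al. also identify the $\phi_\rho$ as the *zonal spherical functions*. These are the nonzero functions $\phi$ on $G$ that are $H$-invariant on both sides and satisfy
$$\frac1{|H|}\sum_{h\in H}\phi(\sigma h\pi)=\phi(\sigma)\phi(\pi)\qquad\text{for all }\sigma,\pi\in G.\tag{2}$$
This part of their statement follows from the same basis.

**Proposition 4.** *We have $\phi_\rho(\mathrm{id})=1$, and the $\phi_\rho$ are exactly the zonal spherical functions.*

*Proof.* The span of the vectors $gu_\rho$ is a nonzero image of an irreducible representation, so it has dimension $d_{2\rho}$. The orthogonal projection $Q$ onto this span is invariant, hence a combination of the $E_\mu$. Since $Q=E_\rho Q$, it is a multiple of $E_\rho$, and so equals $E_\rho$. Taking traces in (1) gives $\phi_\rho(\mathrm{id})=1$.

A bi-invariant function $\psi$ defines the invariant matrix with entries $\psi(\pi^{-1}\sigma)$. Thus the $\phi_\mu$ are a basis of the bi-invariant functions. Fix $\sigma$ and expand
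$$\psi(\pi):=\frac1{|H|}\sum_{h\in H}\phi_\rho(\sigma h\pi)=\sum_\mu c_\mu\phi_\mu(\pi).$$
Regard both sides as functions of $\pi H\in X$. By (1), $\psi$ is a combination of columns of $E_\rho$, and $\phi_\mu$ is a multiple of a column of $E_\mu$. Applying $E_\rho$ gives $\psi=c_\rho\phi_\rho$. Setting $\pi=\mathrm{id}$ gives $c_\rho=\phi_\rho(\sigma)$, which is (2).

Conversely, suppose that $\phi=\sum_\rho c_\rho\phi_\rho\neq0$ satisfies (2). Comparing the coefficients of $\phi_\rho(\sigma)\phi_\mu(\pi)$ gives $c_\rho c_\mu=\delta_{\rho\mu}c_\rho$. So one coefficient is $1$ and the others vanish. ∎

## 3 Heat and Matérn Kernels

Smooth stationary kernels are obtained as functions of a Laplacian. On $G$, put
$$(\Delta u)(\sigma)=\sum_\tau\big(u(\sigma)-u(\tau\sigma)\big),$$
where $\tau$ runs over all transpositions. For $\Phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, project $\Phi(\Delta)$ to matchings:
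$$k_\Phi(\sigma H,\pi H)=\frac1{|H|^2}\sum_{h_1,h_2\in H}\Phi(\Delta)(\sigma h_1,\pi h_2).$$
Up to normalization, $\Phi(\lambda)=e^{-\ell^2\lambda/2}$ gives the heat kernel with length scale $\ell$, and $\Phi(\lambda)=(2\nu/\ell^2+\lambda)^{-\nu}$ gives the Matérn kernel with smoothness $\nu$.

Call two matchings *neighbors* if one arises from the other by pairing the four points of two of its pairs in a different way. Each matching has $n(n-1)$ neighbors. Let $B$ be the adjacency matrix of this graph, and put $\Delta_X=2n(n-1)I-2B$.

**Proposition 5** (Eremeev et al., 2026, Section 3.2). *Let $\lambda_{2\rho}$ be the eigenvalue of $\Delta$ on $\chi^{2\rho}$. Then $k_\Phi=|H|^{-1}\Phi(\Delta_X)$, and*
$$k_\Phi(\sigma H,\pi H)=\sum_{\rho\vdash n}\Phi(\lambda_{2\rho})\,\frac{d_{2\rho}}{(2n)!}\,\phi_\rho(\pi^{-1}\sigma).$$

*Proof.* See Appendix A. ∎

## 4 Computation

By Lemma 1, an invariant matrix $K$ is described by a *table* of $p(n)$ values $K(\mu)$, one for each generalized distance $\mu$. We write $\phi_\rho(\mu)$ in the same sense. Section 4.1 describes how $B$ acts on tables. This one formula leads to the zonal polynomials in Section 4.2 and to an algorithm in Section 4.3.

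### 4.1 From Matchings to Partitions

Let $\mu^{r+s}$ denote $\mu$ with the parts $\mu_r$ and $\mu_s$ merged. Let $\mu^{r|a}$ denote $\mu$ with the part $\mu_r$ split into $a$ and $\mu_r-a$.

**Lemma 6.** *For every invariant matrix $K$,*
$$(BK)(\mu)=\sum_{r<s}2\mu_r\mu_s\,K(\mu^{r+s})+\sum_r\frac{\mu_r}2\sum_{a=1}^{\mu_r-1}\Big(K(\mu)+K(\mu^{r|a})\Big).\tag{3}$$

*Proof.* Let $d(x,y)=\mu$. The left side is the sum of $K(x',y)$ over the neighbors $x'$ of $x$. To form $x'$, delete two edges of $x$ from $x\cup y$ and rejoin the four ends in one of the two other ways. If the edges lie in different cycles, both ways merge those cycles.

Suppose instead that both lie in the $r$th cycle, and orient it. Choose the first edge in one of $\mu_r$ ways, and let the second be $a$ edges of $x$ further along, with $1\le a<\mu_r$. This counts each unordered choice twice. Deletion leaves two paths, containing $a$ and $\mu_r-a$ edges of $y$. One rejoining closes each path on itself, and the other forms a single cycle again. ∎

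### 4.2 Zonal Spherical Functions and Zonal Polynomials

Fix variables $z_1,\dots,z_m$ with $m\ge n$, and pad partitions with zeros to length $m$. Write $\kappa\trianglelefteq\rho$ if $\kappa_1+\dots+\kappa_r\le\rho_1+\dots+\rho_r$ for all $r$. Let $\epsilon_i$ be the $i$th unit vector, and put
$$f_\kappa=\sum_i\kappa_i(\kappa_i-i),\qquad p_k=\sum_iz_i^k,\qquad p_\mu=\prod_{r:\,\mu_r>0}p_{\mu_r}.$$

Eremeev et al. define the *zonal polynomials* $C_\rho=\sum_\alpha c_{\rho,\alpha}z^\alpha$ by the recurrence of James (1968). They are the symmetric homogeneous polynomials of degree $n$ such that, for all $\rho,\kappa\vdash n$,
$$c_{\rho,\kappa}=0\quad\text{unless }\kappa\trianglelefteq\rho,\tag{Z1}$$
$$(f_\rho-f_\kappa)\,c_{\rho,\kappa}=\sum_{i<j}\sum_{s=1}^{\kappa_j}(\kappa_i-\kappa_j+2s)\,c_{\rho,\,\kappa+s\epsilon_i-s\epsilon_j},\tag{Z2}$$
$$\sum_{\rho\vdash n}C_\rho=p_1^n.\tag{Z3}$$
Appendix B.1 checks that these conditions determine the $C_\rho$ and agree with the lexicographic form used by Eremeev et al.

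**Theorem 7** (James, 1961; Eremeev et al., 2026, Section 4.3). *Let $A_\mu=\{x\in X:d(x,x_0)=\mu\}$. Then*
$$C_\rho=\frac{d_{2\rho}}{|X|}\sum_{\mu\vdash n}\phi_\rho(\mu)\,|A_\mu|\,p_\mu .$$
*Moreover, $BE_\rho=f_\rho E_\rho$, so that $\lambda_{2\rho}=2n(n-1)-2f_\rho$.*

*Proof.* See Appendix B.2. The sums above are the eigenvalues of the matrix with entries $p_{d(x,y)}$. The antisymmetry of $u_\rho$ gives (Z1), Lemma 6 gives (Z2), and the diagonal of the matrix gives (Z3). ∎

### 4.3 Kernel Evaluation

Eremeev et al. evaluate $\phi_\rho$ by solving (Z2) and converting from monomials to power sums. The conversion accounts for the factor $p(n)^2$ in their running time. It can be avoided by applying the sparse rule (3) repeatedly.

**Proposition 8.** *Count arithmetic operations and evaluations of $\Phi$ at unit cost. Each of the following can be computed in $O(n^3p(n))$ operations:*

1. *the whole table of $k_\Phi$;*
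2. *the whole table of $\phi_\rho$, for any given $\rho\vdash n$.*

*Afterwards, the value at any pair of matchings can be read off in $O(n)$ operations.*

*Proof.* See Appendix B.3. Each table is obtained by applying a polynomial in $B$ of degree $O(n^2)$ to a simple starting table. ∎

## 5 Discussion

We first compare the proofs with earlier ones, and then compare the operation counts.

### 5.1 Relation to Earlier Proofs

**The characterization.** Eremeev et al. quote the Gelfand property, the list of spherical representations, the description of spherical functions as matrix coefficients, and the Bochner–Godement theorem. Section 2 assumes none of these.

We know two elementary proofs of the list of representations. One is an induction with the branching rule (Barbasch and Vogan, 1983; Srinivasan, 2018, Theorem 2.3). The other is the closest to ours. It maps a tabloid to the sum of the matchings lying within its rows, expands the image of a polytabloid, and shows that every column permutation contributing at $x_0$ is even (Ceccherini-Silberstein et al., 2008, Chapter 11; McGovern and Pfeiffer, 2014, Lemma 3.1). Our map $T$ is a polynomial counterpart of that map. The table compares the two routes to Theorem 3.

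| Step | Through polytabloids | Section 2 |
|---|---|---|
| Every even shape occurs | Find the surviving terms of a signed sum and check their signs | Every term is a square |
| No other shape occurs, and none repeats | Branching induction, or an orbit count with the multiplicity formula for the commutant | Not needed |
| The $E_\rho$ span the invariant matrices | Schur's lemma applied to the decomposition | The orbit count of Lemma 1 |

Lemma 1 and the device of counting orbits are standard. So is formula (1) for the idempotents of an association scheme (Godsil and Meagher, 2016, Section 13.8). Bürgisser, Christandl and Ikenmeyer (2011) used positivity of squares to show that even partitions occur in plethysms of general linear group representations. Lemma 2 is an elementary instance of that idea, although we have not seen it in this form.

**Zonal polynomials.** Eremeev et al. quote the key identity of Theorem 7 from James (1961) and Bergeron and Garsia (1992). Macdonald (1995, Section VII.2) obtains the identification through Jack polynomials. Our proof verifies the defining recurrence directly, and its ingredients have precedents:

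- Hanlon, Stanley and Stembridge (1992) study zonal polynomials through matrices indexed by matchings.
- Macdonald derives triangularity from Young subgroups, which correspond to our colorings.
- The walk on partitions in Lemma 6 and its eigenvalues are known (Diaconis and Holmes, 2002).
- Its relation to James's differential operator is the twisted cut-and-join equation (see Burman and Fesler, 2021).

### 5.2 Computational Complexity

For a kernel truncated to a set $\mathcal R$ of partitions, apply part 2 of Proposition 8 to each $\rho\in\mathcal R$ and add the tables with the weights of Proposition 5. The degrees $d_{2\rho}$ come from the hook length formula.

| Method | Precomputation | One query |
|---|---|---|
| Eremeev et al., truncated | $O(n^3p(n)^2)$ | $O(\lvert\mathcal R\rvert\,n^3p(n))$ |
| Proposition 8, truncated | $O(\lvert\mathcal R\rvert\,n^3p(n))$ | $O(n)$ |
| Proposition 8, untruncated | $O(n^3p(n))$ | $O(n)$ |

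These counts assume exact arithmetic. We have not implemented the method and make no claim about its floating-point stability.

Srinivasan (2018, Theorem 1.3) gave an earlier algorithm that also computes one spherical function at a time on tables, by induction on $n$. Isolating an eigenvector by a product of shifted operators, as we do in part 2, is a standard device for symmetric functions (Macdonald, 1995, Section VI.4).

## Appendix A Heat and Matérn Kernels

*Proof of Proposition 5.* The element $\omega=\sum_\tau(1-\tau)$ of the group algebra is central. It therefore acts on the irreducible representation $2\rho$ by a scalar $\lambda_{2\rho}$. Taking the trace of $\omega\sigma$ there gives $\Delta\chi^{2\rho}=\lambda_{2\rho}\chi^{2\rho}$.

A transposition either fixes a matching or sends it to a neighbor, and each neighbor arises from exactly two transpositions. So $\omega$ acts on $\mathbb R^X$ as $\Delta_X$, and $\Delta_Xu_\rho=T\omega F_{2\rho}=\lambda_{2\rho}u_\rho$. Expanding the invariant matrix $\Phi(\Delta_X)$ in our basis gives
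$$\Phi(\Delta_X)=\sum_\rho\Phi(\lambda_{2\rho})E_\rho .$$

Define the lift $L:\mathbb R^X\to\mathbb R^G$ by $(Lu)(\sigma)=u(\sigma x_0)$. Then $L^\top L=|H|I$ and $\Delta L=L\Delta_X$. The second identity implies $\Phi(\Delta)L=L\Phi(\Delta_X)$, as one checks on eigenvectors of $\Delta_X$. Hence
$$k_\Phi=|H|^{-2}L^\top\Phi(\Delta)L=|H|^{-1}\Phi(\Delta_X).$$
Substituting (1) and $|H||X|=(2n)!$ gives the expansion. ∎

## Appendix B Computation

### B.1 The Definition of Zonal Polynomials

We first show that
$$\kappa\trianglelefteq\rho\ \text{ and }\ \kappa\ne\rho\quad\Longrightarrow\quad f_\kappa<f_\rho.\tag{4}$$
The numbers $w_i=\rho_i+\kappa_i-i$ strictly decrease. The partial sums $S_r=\sum_{i\le r}(\rho_i-\kappa_i)$ are non-negative and not all zero, and $S_m=0$. Summation by parts gives
$$f_\rho-f_\kappa=\sum_i(\rho_i-\kappa_i)w_i=\sum_{r<m}S_r(w_r-w_{r+1})>0.$$

Each index on the right of (Z2), once sorted, strictly dominates $\kappa$. By (4) and descending induction, (Z1) and (Z2) determine $C_\rho$ from $c_{\rho,\rho}$. The coefficient of $z^\rho$ in (Z3) then determines $c_{\rho,\rho}$, by descending induction on $\rho$. So there is at most one solution.

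Eremeev et al. write the recurrence for every $\kappa$ lexicographically below $\rho$. If such a $\kappa$ is not dominated by $\rho$, then neither is any index on the right side. These additional coefficients therefore vanish by descending induction, with the usual convention that the coefficient is zero when $f_\kappa=f_\rho$. Thus the two definitions agree.

### B.2 Zonal Spherical Functions and Zonal Polynomials

*Proof of Theorem 7.* Let $P$ be the invariant matrix with polynomial entries $P(x,y)=p_{d(x,y)}$. Expand it, monomial by monomial, in our basis:
$$P=\sum_\rho Z_\rho E_\rho.\tag{5}$$
Each $Z_\rho$ is a polynomial in $z$. By (1) and $\phi_\rho(\mathrm{id})=1$, the $(x_0,x_0)$ entry of $PE_\rho=Z_\rho E_\rho$ gives
$$Z_\rho=\sum_\mu\phi_\rho(\mu)|A_\mu|\,p_\mu .$$
It remains to check that the polynomials $d_{2\rho}Z_\rho/|X|$ satisfy (Z1)–(Z3). Condition (Z3) is the $(x_0,x_0)$ entry of (5). Below, $[z^\kappa]$ extracts the coefficient of $z^\kappa$.

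**Condition (Z1).** For a coloring $t\in\{1,\dots,m\}^{2n}$, let $v_t\in\mathbb R^X$ be the indicator of the matchings that $t$ fits. A coloring fits both $x$ and $y$ exactly when it is constant on each cycle of $x\cup y$. Expanding $p_{d(x,y)}$ amounts to choosing a color for each cycle, so
$$M_\kappa:=[z^\kappa]P=\sum_tv_tv_t^\top ,$$
where $t$ runs over the colorings that use each color $i$ exactly $2\kappa_i$ times.

View such a $t$ as a coloring of the diagram of $2\rho$. If no column repeats a color, then the colors $1,\dots,r$ occupy at most $r$ cells of each column. They then occupy at most $2\rho_1+\dots+2\rho_r$ cells in all, so $\kappa\trianglelefteq\rho$.

Suppose that $\rho$ does not dominate $\kappa$. Then every such $t$ gives the same color to two cells of some column. Their transposition fixes $v_t$. It negates $F_{2\rho}$, and hence negates $u_\rho$. So $v_t^\top u_\rho=0$ for every such $t$, and $M_\kappa u_\rho=0$. By (5), $M_\kappa u_\rho=([z^\kappa]Z_\rho)\,u_\rho$, which proves (Z1).

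Every $p_\mu$ occurs as an entry of $P$, and so lies in the span of the $Z_\rho$. Since $m\ge n$, the $p_\mu$ are linearly independent (Macdonald, 1995, Section I.2). The triangular matrix $([z^\kappa]Z_\rho)_{\rho,\kappa}$ is therefore invertible, and
$$[z^\rho]Z_\rho\ne0.\tag{6}$$

**Condition (Z2).** Consider the operator
$$D=\sum_iz_i^2\partial_i^2+\sum_{i<j}\frac{z_iz_j}{z_i-z_j}(\partial_i-\partial_j),$$
which differs from that of James (1968) by a multiple of $\sum_iz_i\partial_i$. Direct differentiation gives
$$Dp_k=k(k-1)p_k+k\sum_{i<j}\sum_{a=1}^{k-1}z_i^az_j^{k-a}=\frac k2\sum_{a=1}^{k-1}(p_k+p_ap_{k-a}).$$
On a product of power sums, the Leibniz rule applies $D$ to each factor in turn. It also adds one term for each unordered pair of factors $p_k,p_l$, in which that pair is replaced by
$$2\sum_iz_i^2(\partial_ip_k)(\partial_ip_l)=2kl\,p_{k+l}.$$
These are exactly the terms of (3). Thus applying $D$ to each entry of $P$ gives $BP$. Writing $B=\sum_\rho b_\rho E_\rho$ and using (5), we obtain
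$$DZ_\rho=b_\rho Z_\rho.\tag{7}$$

To extract coefficients, put $\theta_i=z_i\partial_i$ and expand in the region $|z_1|>\dots>|z_m|>0$. For $i<j$,
$$\frac{z_iz_j}{z_i-z_j}(\partial_i-\partial_j)=-\theta_j+\frac{z_j}{z_i-z_j}(\theta_i-\theta_j)=-\theta_j+\sum_{s\ge1}\Big(\frac{z_j}{z_i}\Big)^s(\theta_i-\theta_j).$$
The terms $z_i^2\partial_i^2$ and $-\theta_j$ together multiply $z^\kappa$ by
$$\sum_i\kappa_i(\kappa_i-1)-\sum_j(j-1)\kappa_j=f_\kappa .$$
The term indexed by $i,j,s$ sends $z^{\kappa+s\epsilon_i-s\epsilon_j}$ to $(\kappa_i-\kappa_j+2s)z^\kappa$. That monomial can occur in $Z_\rho$ only if $s\le\kappa_j$.

So the coefficient of $z^\kappa$ in (7) is (Z2), with $b_\rho$ in place of $f_\rho$. At $\kappa=\rho$ the right side of (Z2) vanishes by (Z1), and (6) forces $b_\rho=f_\rho$. This proves both (Z2) and $BE_\rho=f_\rho E_\rho$. ∎

### B.3 Kernel Evaluation

*Proof of Proposition 8.* Store the partitions of $0,1,\dots,n$ in a prefix tree. There are at most $(n+1)p(n)$ of them. Any one can be sorted by counting and located in $O(n)$ steps. Since $d(x,y)$ is also found in $O(n)$ steps, this gives the bound for a query.

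Formula (3) has $O(n^2)$ terms for each $\mu$, so its matrix can be assembled in $O(n^3p(n))$ steps. A partition of $n$ has at most $\sqrt{2n}$ distinct part sizes. It therefore has $O(n)$ distinct merges, and it has at most $n$ splits. Once equal terms are collected, multiplying a table by $B$ costs $O(np(n))$ operations. We can thus afford $O(n^2)$ such multiplications.

By Theorem 7, the eigenvalues of $B$ are the integers $f_\rho$. Their absolute values are at most the degree $n(n-1)$.

**Part 1.** The eigenvalues of $\Delta_X$ lie in $\{0,1,\dots,4n^2\}$. Let $q$ be the polynomial of degree at most $4n^2$ that interpolates $\Phi$ at these points. Divided differences give its Newton form in $O(n^4)$ operations, which is within the bound because $n\le p(n)$.

By Proposition 5, $k_\Phi=|H|^{-1}q(\Delta_X)I$. The table of $I$ is the indicator of $(1,\dots,1)$. Horner's rule now gives the table of $k_\Phi$ with $4n^2$ multiplications by $B$.

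**Part 2.** By (5), (Z1) and (6), the matrix $M_\rho$ is a combination of the $E_\eta$ with $\rho\trianglelefteq\eta$, and the coefficient of $E_\rho$ is nonzero. By (4), every other such $\eta$ has $f_\rho<f_\eta\le n(n-1)$. Hence
$$\Bigg(\prod_{j=f_\rho+1}^{n(n-1)}(B-jI)\Bigg)M_\rho$$
is a nonzero multiple of $E_\rho$. The product has at most $2n^2$ factors. Dividing the resulting table by its value at $(1,\dots,1)$ gives $\phi_\rho$.

It remains to compute the starting table $M_\rho(\mu)=[z^\rho]p_\mu$. Put $N(\alpha,\mu)=[z^\alpha]p_\mu$, with $N(0,\varnothing)=1$. Taking the coefficient of $z^\alpha$ in $\theta_ip_\mu$ gives
$$\alpha_i\,N(\alpha,\mu)=\sum_{r:\ 1\le\mu_r\le\alpha_i}\mu_r\,N(\alpha-\mu_r\epsilon_i,\ \mu\setminus\mu_r),$$
where $\mu\setminus\mu_r$ is $\mu$ with its $r$th part removed. Start from $\alpha=\rho$ and always take $i$ to be the last nonzero position of $\alpha$. Then at most one vector $\alpha$ of each size arises, namely $\rho$ with cells removed from the end. So there are at most $(n+1)p(n)$ values to compute. Each needs at most $n$ lookups of cost $O(n)$, for a total of $O(n^3p(n))$. ∎
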